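\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\hg}{\widehat\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gated Stochastic Gradient Methods for Nonconvex Simple Bilevel Optimization: Tight Sample Complexity at Every Level of Gradient Conflict}
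\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic simple bilevel problems whose two objectives are smooth and possibly nonconvex. Ahmadi, Cao, Mokhtari and Yazdandoost Hamedani reach an $(\epsilon,\epsilon)$-stationary point with $\cO(\epsilon^{-2/\delta})$ upper-level and $\cO(\epsilon^{-3/\delta})$ lower-level samples. Here $\delta\in(0,\frac12]$ measures how seldom the iterates enter a bad region in which the two gradients conflict. We propose the \emph{Gated Stochastic Gradient} (GSG) method. Under the same condition on its own iterates, and for every $\delta$, it uses $\cO(\epsilon^{-3})$ and $\cO(\epsilon^{-5/2})$ samples. Neither the total nor the lower-level count can be improved, even when the bad region is empty. More generally, if $\ip{\nabla f}{\nabla g}\ge-\theta\|\nabla g\|^2$ wherever $\|\nabla g\|^2\le\epsilon$, the optimal total number of samples is $\Theta((1+\min\{\theta^2,\epsilon^{-1}\})\epsilon^{-3})$. We also determine the trade-off between the two oracles. For $\theta=0$ and an upper-level budget $S_f$ between $C\epsilon^{-5/2}$ and $c\epsilon^{-3}$, the optimal lower-level budget is $\Theta(\epsilon^{-13/3}S_f^{-1/3})$, and a momentum variant of GSG attains it. It drops to $\Theta(\epsilon^{-5/2})$ once $S_f\ge C\epsilon^{-3}$. The lower bounds hold for all randomized algorithms.
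\end{abstract}

\section{Introduction}

In simple bilevel optimization, one objective selects among the minimizers of another. The model appears in over-parameterized learning~\cite{jiang,gong} and in the unlearning of language models~\cite{blur}. In these applications the losses are typically nonconvex and their gradients are sampled, which leads to the problem
\begin{equation}\label{eq:main}
\min_{x}\ f(x)=\E[\tilde f(x,\xi_f)]\quad\text{s.t.}\quad x\in\operatorname*{arg\,min}_{z}\ g(z)=\E[\tilde g(z,\xi_g)].
\end{equation}
Global solutions are out of reach. The usual target is an $(\epsilon,\epsilon)$-stationary point, at which $\|\nabla g\|^2\le\epsilon$ and $\|\nabla f+\lambda\nabla g\|^2\le\epsilon$ for some $\lambda\ge0$. This notion is due to Cao et al.~\cite{cao}, who showed that the dynamic barrier method of Gong et al.~\cite{gong} attains it with $\cO(\epsilon^{-2})$ exact gradients.

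With noisy gradients, Hsieh et al.~\cite{hsieh} controlled the lower level only. The first bounds for both levels are those of Ahmadi et al.~\cite{ahmadi}. They single out a \emph{bad region}, where $\nabla g$ is small and points against $\nabla f$, and assume that the iterates rarely visit it. Their main theorem~\cite[Theorem~3.3]{ahmadi} gives $\cO(\epsilon^{-2/\delta})$ upper-level and $\cO(\epsilon^{-3/\delta})$ lower-level samples. In the best case, for instance when the bad region is empty, these are $\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-6})$. Cortild et al.~\cite{cortild} later obtained $\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-7})$ with no such assumption.

There is also an elementary baseline. For $\Lambda\asymp\epsilon^{-1/2}$, the function $f+\Lambda g$ has smoothness constant, initial gap and noise level $\cO(\Lambda)$. The analysis of stochastic gradient descent in~\cite{gl} therefore gives $\|\nabla f+\Lambda\nabla g\|^2\le\epsilon$ after $\cO(\Lambda^4\epsilon^{-2})=\cO(\epsilon^{-4})$ samples. If $\nabla f$ is bounded, this forces $\|\nabla g\|^2=\cO(\epsilon)$.

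\textbf{Gap.} None of these bounds falls below $\epsilon^{-4}$, even with an empty bad region. They do not tell us whether the absence of conflict makes the problem easier, or by how much.

\paragraph{Contributions.}
We answer both questions with matching upper and lower bounds; see Table~\ref{tab}. Below, $\theta$ is the amount of conflict that is tolerated (Definition~\ref{def:bad}), and $\bar\theta=\min\{\theta,\epsilon^{-1/2}\}$.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{GSG: a small multiplier protected by a gate (Section~\ref{sec:gsg}).} With the thresholds of~\cite{ahmadi} and for every $\delta\in(0,\frac12]$, GSG needs $\cO(\epsilon^{-2})$ iterations, $\cO(\epsilon^{-3})$ upper-level samples and $\cO(\epsilon^{-5/2})$ lower-level samples (Theorem~\ref{thm:gsg}).

\item \textbf{M-GSG: exchanging one kind of sample for the other (Section~\ref{sec:mom}).} For any $w\in[1,\epsilon^{-1/2}]$, a momentum variant uses $\cO(w^3\epsilon^{-5/2})$ upper-level and $\cO(w^{-1}\epsilon^{-7/2}+\bar\theta^2\epsilon^{-3})$ lower-level samples (Theorem~\ref{thm:mom}).

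\item \textbf{Lower bounds with an empty bad region (Section~\ref{sec:lower}).} For every $\theta$, the optimal total is $\Theta((1+\bar\theta^2)\epsilon^{-3})$, and the two methods attain the optimal trade-off between the oracles (Theorem~\ref{thm:tight}). Thus conflict-free problems cost $\epsilon^{-3}$. This lies strictly between the single-level cost $\epsilon^{-2}$ of~\cite{gl,arjevani} and the cost $\epsilon^{-4}$ of unrestricted conflict.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Samples needed for $(\epsilon,\epsilon)$-stationarity with nonconvex $f$ and $g$. A rare-visit assumption refers to the iterates of the method in its row. It holds for every method when the bad region is empty.}
\label{tab}
\begin{tabular}{@{}lccl@{}}
\toprule
\textbf{Reference}&\textbf{Upper}&\textbf{Lower}&\textbf{Extra assumption}\\
\midrule
SDBPG \cite{ahmadi}&$\cO(\epsilon^{-2/\delta})$&$\cO(\epsilon^{-3/\delta})$&Rare visits, $\delta\in(0,\frac12]$\\
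PR-SDBPG \cite{ahmadi}&$\cO(\epsilon^{-8})$&$\cO(\epsilon^{-10})$&None\\
VR-PR-SDBPG \cite{ahmadi}&$\cO(\epsilon^{-6})$&$\cO(\epsilon^{-8})$&Mean-square smoothness\\
SDBGD \cite{cortild}&$\cO(\epsilon^{-4})$&$\cO(\epsilon^{-7})$&None\\
Fixed penalty, via \cite{gl}&$\cO(\epsilon^{-4})$&$\cO(\epsilon^{-4})$&None\\
\midrule
\textbf{GSG} (Thm.~\ref{thm:gsg})&$\cO(\epsilon^{-3})$&$\cO(\epsilon^{-5/2})$&Rare visits, any $\delta$\\
\textbf{GSG} (Thm.~\ref{thm:gsg})&$\cO(\epsilon^{-3})$&$\cO(\epsilon^{-5/2}+\bar\theta^2\epsilon^{-3})$&Conflict level $\theta$\\
\textbf{M-GSG} (Thm.~\ref{thm:mom})&$\cO(w^3\epsilon^{-5/2})$&$\cO(w^{-1}\epsilon^{-7/2}+\bar\theta^2\epsilon^{-3})$&Conflict level $\theta$\\
\midrule
\textbf{Any method} (Thm.~\ref{thm:tight})&arbitrary&$\Omega(\epsilon^{-5/2}+\bar\theta^2\epsilon^{-3})$&Conflict level $\theta$\\
\textbf{Any method} (Thm.~\ref{thm:tight})&\multicolumn{2}{c}{$\Omega((1+\bar\theta^2)\epsilon^{-3})$ in total}&Conflict level $\theta$\\
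\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

\paragraph{Switching and momentum methods.}
Alternating between objective steps and constraint steps goes back to Polyak~\cite{polyak67}; see~\cite{lanzhou} for a stochastic version. Our switch tests $\|\nabla g\|$, using a sequential test in the manner of Wald~\cite{wald}. A potential of the form $f+\Lambda g$ already appears in the analysis of PR-SDBPG~\cite{ahmadi}. M-GSG is a heavy-ball scheme~\cite{polyak64}, and we add its gradient-tracking error to the potential as in~\cite{grw}.

\paragraph{Lower bounds and aligned objectives.}
We borrow Bernoulli masking of gradients from Arjevani et al.~\cite{arjevani}, and random rotations with a radial squashing map from~\cite{ws,carmon,arjevani}. Our hard functions are not the chains used there. They are periodic, and their hidden directions can be found in any order. Lower bounds for general bilevel problems~\cite{kwon,gu} concern hypergradients and a strongly convex lower level. Aligned multi-objective optimization~\cite{efroni} assumes a common minimizer, which we do not.

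\section{Preliminaries}
\subsection{Assumptions and definitions}

\begin{assumption}\label{as:smooth}
The gradients of $f$ and $g$ are Lipschitz with constants $L_f$ and $L_g$, and $\|\nabla f\|\le G_f$ everywhere. The initial point satisfies $f(x_0)-\inf f\le\Delta_f$ and $g(x_0)-\inf g\le\Delta_g$.
\end{assumption}

\begin{assumption}\label{as:oracle}
An oracle call at $x$ draws a fresh independent sample and returns $\nabla\tilde f(x,\xi_f)$ or $\nabla\tilde g(x,\xi_g)$. These vectors have means $\nabla f(x)$ and $\nabla g(x)$, and variances at most $\nu_f^2$ and $\nu_g^2$.
\end{assumption}

Both assumptions are in force throughout. Unlike~\cite{ahmadi}, we do not need $\nabla g$ to be bounded. Dividing both objectives by a number $M$ divides squared gradient norms by $M^2$ and leaves multipliers unchanged. We therefore \emph{normalize} so that $L_f,L_g,G_f,\Delta_f,\Delta_g,\nu_f,\nu_g\le1$. We write $\hg f(x;N)$ and $\hg g(x;N)$ for averages of $N$ oracle calls. Each occurrence of these symbols uses new samples.

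\paragraph{Stationarity metric.}
We measure accuracy by squared norms, as in~\cite{cao,ahmadi,cortild}.

\begin{definition}[\cite{cao}]
A point $x$ is $(\epsilon,\epsilon)$-stationary if $\|\nabla g(x)\|^2\le\epsilon$ and $\|\nabla f(x)+\lambda\nabla g(x)\|^2\le\epsilon$ for some $\lambda\ge0$.
\end{definition}

\begin{definition}\label{def:bad}
For $\tau>0$ and $\theta\ge0$, the bad region of~\cite{ahmadi} is
\[
\cR(\tau,\theta)=\{x:\ \|\nabla g(x)\|^2\le\tau,\ \ \ip{\nabla f(x)}{\nabla g(x)}<-\theta\|\nabla g(x)\|^2\}.
\]
We set $\cR(\tau,\infty)=\emptyset$. The class $\cP(\epsilon,\theta)$ of problems with \emph{conflict level} $\theta$ consists of all normalized instances, in any dimension, with $\cR(\epsilon,\theta)=\emptyset$.
\end{definition}

The classes grow with $\theta$, and $\cP(\epsilon,\infty)$ contains every normalized instance. For an example with finite $\theta$, let $g(x)=\frac12\|Ax-b\|^2$, and suppose that $A\nabla f=0$ on the minimizers of $g$. If $\bar x$ is the minimizer nearest to $x$, then
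\[
\ip{\nabla f(x)}{\nabla g(x)}=\ip{\nabla f(x)-\nabla f(\bar x)}{\nabla g(x)}\ge-L_f\sigma_+^{-2}\|\nabla g(x)\|^2,
\]
where $\sigma_+$ is the least positive singular value of $A$.

\section{Gated stochastic gradient method}\label{sec:gsg}

Fix a resolution $a\in(0,\frac12]$, which will be of order $\sqrt\epsilon$, and put
\begin{equation}\label{eq:par}
\Lambda=\frac{16}{a},\qquad \eta=\frac a{256},\qquad m=\Big\lceil\frac{64}{a^2}\Big\rceil,\qquad J=1+\Big\lceil2\log_3\frac1a\Big\rceil .
\end{equation}
For a multiplier $\lambda\in[0,\Lambda]$, let $d=\nabla f+\lambda\nabla g$. The potential $\Phi=(f-\inf f)+\Lambda(g-\inf g)$ satisfies
\begin{equation}\label{eq:id}
\ip{\nabla\Phi}{d}=\|d\|^2+(\Lambda-\lambda)\ip{\nabla g}{d}.
\end{equation}
If $\|\nabla g(x)\|\le a$ and $x\notin\cR(a^2,\lambda)$, the last term is nonnegative. At such points $-d$ decreases $\Phi$, although it multiplies the lower-level noise by $\lambda$ instead of $\Lambda$.

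\paragraph{Challenges with a small multiplier.}
Nothing is assumed where $\|\nabla g\|>a$, so the method must notice when it is there. One test costs about $a^{-2}$ samples, and there are about $a^{-4}$ iterations. To spend only $a^{-5}\asymp\epsilon^{-5/2}$ lower-level samples, we must test rarely. We must also keep false alarms rare without making the typical test more expensive.

\subsection{Proposed method: random checks and a sequential gate}

The procedure $\textsc{Gate}(x)$ keeps a counter that starts at $1$. In each round it adds $1$ to the counter if $\|\hg g(x;m)\|>3a/4$, and subtracts $1$ otherwise. It stops when the counter reaches $0$ or $J$. In the latter case we say that the gate \emph{opens}.

Algorithm~\ref{alg:gsg} runs the gate with probability roughly proportional to $\|\nabla f(x_k)\|$, because this norm limits how much one unchecked step can increase $g$ to first order.

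\begin{algorithm}[ht]
\caption{Gated Stochastic Gradient (GSG)}\label{alg:gsg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $K$, $a$, $\lambda\in[0,\Lambda]$. Set $N_f=\lceil a^{-2}\rceil$ and $N_g=1+\lfloor\lambda^2a^{-2}\rfloor$.
\For{$k=0,\dots,K-1$}
\State With probability $q_k=\frac14\big(a+\min\{1,\|\hg f(x_k;N_f)\|\}\big)$, run $\textsc{Gate}(x_k)$.
\If{the gate was run and opened}
\State $x_{k+1}\gets x_k-\hg g(x_k;m)$ \Comment{correction step}
\Else
\State $x_{k+1}\gets x_k-\eta\big(\hg f(x_k;N_f)+\lambda\hg g(x_k;N_g)\big)$ \Comment{regular step}
\EndIf
\EndFor
\State \textbf{Output:} $x_{k^*}$, with $k^*$ uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Write $d_k=d(x_k)$ and $u_k=\|\nabla g(x_k)\|$, and let $\E_k$ denote expectation given the history before iteration $k$. The first lemma shows that the gate is reliable, and that its extra cost can be charged to the occasions on which it opens.

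\begin{lemma}[Accuracy and cost of the gate]\label{lem:gate}
Let $\pi$ be the probability that $\textsc{Gate}(x)$ opens.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\|\nabla g(x)\|\ge a$, then $\pi\ge\frac23$.
\item If $\|\nabla g(x)\|\le a/2$, then $\pi\le a^2$.
\item For every $x$, the gate uses $\cO(a^{-2}+\pi a^{-3})$ samples in expectation.
\end{enumerate}
\end{lemma}

\begin{lemma}[One-step descent]\label{lem:step}
Let $V_k=\Phi(x_k)$. The iterates of Algorithm~\ref{alg:gsg} satisfy
\begin{align}
\E_k[V_{k+1}-V_k\mid\text{regular}]&\le-\tfrac\eta4\|d_k\|^2-\eta(\Lambda-\lambda)\ip{\nabla g(x_k)}{d_k}+2\eta a^2,\label{eq:reg}\\
\E_k[V_{k+1}-V_k\mid\text{correction}]&\le-4u_k^2/a+a\,\mathbf 1\{u_k\le a/2\}.\label{eq:cor}
\end{align}
\end{lemma}

When $u_k>a$, the expected gain from \eqref{eq:cor} pays for the inner product in \eqref{eq:reg}. This gives a bound that holds with no assumption on the trajectory. Let
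\[
\rho_K(\tau,\theta)=\frac1K\sum_{k=0}^{K-1}\mathbb P\big(x_k\in\cR(\tau,\theta)\big).
\]

\begin{proposition}\label{prop:main}
Let $\cE=a^2+\frac1{a^2K}+(1-\frac\lambda\Lambda)\rho_K(a^2,\lambda)$. Algorithm~\ref{alg:gsg} satisfies
\[
\E\big[\|d_{k^*}\|^2+\|\nabla g(x_{k^*})\|^2\big]=\cO(\cE).
\]
It uses $\cO(Ka^{-2})$ upper-level samples and, in expectation, $\cO(K\lambda^2a^{-2}+K\cE a^{-3})$ lower-level samples. All implied constants are absolute.
\end{proposition}

The next condition is Assumption~3.1 of~\cite{ahmadi}, where it is used with $\theta=K^{-1/4}$ and $\delta=\varsigma-\frac12>0$.

\begin{assumption}[Rare visits]\label{as:rare}
For some $\varsigma\in(0,1]$, the iterates satisfy $\rho_K(K^{-1/2},\theta)=\cO(K^{-\varsigma})$.
\end{assumption}

On $\cP(\epsilon,\theta)$, every method has $\rho_K(K^{-1/2},\theta)=0$ once $K\ge\epsilon^{-2}$. For $\theta=\infty$ the assumption is vacuous.

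\begin{theorem}[Convergence of GSG]\label{thm:gsg}
Run Algorithm~\ref{alg:gsg} with $K\ge16$, $a=K^{-1/4}$ and $\lambda=\min\{\theta,\Lambda\}$, and suppose that Assumption~\ref{as:rare} holds. Then
\[
\E\big[\|d_{k^*}\|^2+\|\nabla g(x_{k^*})\|^2\big]=\cO\big(K^{-1/2}+K^{-\varsigma}\big).
\]
If $\varsigma\ge\frac12$, the left side is at most $\epsilon$ for some $K=\Theta(\epsilon^{-2})$. The upper-level and expected lower-level sample complexities are then
\[
\cO(\epsilon^{-3})\qquad\text{and}\qquad\cO(\epsilon^{-5/2}+\bar\theta^2\epsilon^{-3}).
\]
In particular, for $\theta=K^{-1/4}$ they are $\cO(\epsilon^{-3})$ and $\cO(\epsilon^{-5/2})$.
\end{theorem}

\begin{remark}[Comparison with SDBPG]
The rate in~\cite[Theorem~3.3]{ahmadi} is $\cO(K^{-1/2}+K^{1/2-\varsigma})$, with $K^2$ and $K^3$ samples. Theorem~\ref{thm:gsg} removes the factor $K^{1/2}$ from the second term, so GSG converges for every $\varsigma>0$. For the same $\theta$ and any $\varsigma\ge\frac12$, it uses $\cO(K^{3/2})$ and $\cO(K^{5/4})$ samples. The two theorems place the rare-visit condition on different trajectories. When the bad region is empty, both apply to the same problem. To use the threshold $\tau=K^{-1/2}$ in unnormalized units, take $a=K^{-1/4}/M$, which changes only constants.
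\end{remark}

\begin{remark}[Unknown conflict level]
On $\cP(\epsilon,\theta)$, the total $\cO((1+\bar\theta^2)\epsilon^{-3})$ can be reached without knowing $\theta$, by doubling $\lambda$. Appendix~\ref{app:main} gives the argument.
\end{remark}

\section{Momentum GSG}\label{sec:mom}

In GSG, upper-level noise moves the iterate directly and raises $g$ through its curvature. Since $g$ has weight $\Lambda$ in the potential, this is what costs $\epsilon^{-3}$ upper-level samples. We now use lower-level samples to offset this effect.

\subsection{Tracker with lower-level feedback}

Algorithm~\ref{alg:mom} replaces $\hg f$ by a moving average $v_k$. Its error $e_k=v_k-\nabla f(x_k)$ adds $-\eta(\Lambda-\lambda)\ip{\nabla g(x_k)}{e_k}$ to the change in $\Phi$. We feed a multiple of the lower-level gradient into $v_k$, chosen so that the change in $\frac w2\|e_k\|^2$ cancels this term exactly.

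\begin{algorithm}[ht]
\caption{Momentum GSG (M-GSG)}\label{alg:mom}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $K$, $a$, $\lambda\in[0,\Lambda]$, $w\in[1,1/a]$.
\State Set $\beta=12w\eta$, $\mu=\eta(\Lambda-\lambda)/w$, $N_f=\lceil w^3/a\rceil$, $N_g=\lceil\lambda^2a^{-2}+w^{-1}a^{-3}\rceil$.
\State $v_0\gets\hg f(x_0;2N_f)$
\For{$k=0,\dots,K-1$}
\State With probability $q_k=\frac12$, run $\textsc{Gate}(x_k)$.
\If{the gate was run and opened}
\State $x_{k+1}\gets x_k-\hg g(x_k;m)$, \quad $v_{k+1}\gets\hg f(x_{k+1};2N_f)$ \Comment{correction step}
\Else
\State $\hat g\gets\hg g(x_k;N_g)$, \quad $v'\gets v_k+\mu\hat g$ \Comment{regular step}
\State $x_{k+1}\gets x_k-\eta(v'+\lambda\hat g)$, \quad $v_{k+1}\gets(1-\beta)v'+\beta\hg f(x_{k+1};N_f)$
\EndIf
\EndFor
\State \textbf{Output:} $x_{k^*}$, with $k^*$ uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}

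\begin{lemma}\label{lem:mom}
For Algorithm~\ref{alg:mom}, inequalities \eqref{eq:reg} and \eqref{eq:cor} hold with $V_k=\Phi(x_k)+\frac w2\|e_k\|^2$.
\end{lemma}

\begin{theorem}[Convergence of M-GSG]\label{thm:mom}
Let $w\in[1,\epsilon^{-1/2}]$. Run Algorithm~\ref{alg:mom} with $a=K^{-1/4}$ and $\lambda=\min\{\theta,\Lambda\}$, and suppose that Assumption~\ref{as:rare} holds with $\varsigma\ge\frac12$. For some $K=\Theta(\epsilon^{-2})$ we have $\E[\|d_{k^*}\|^2+\|\nabla g(x_{k^*})\|^2]\le\epsilon$. The upper-level and expected lower-level sample complexities are
\[
\cO(w^3\epsilon^{-5/2})\qquad\text{and}\qquad\cO(w^{-1}\epsilon^{-7/2}+\bar\theta^2\epsilon^{-3}).
\]
\end{theorem}

\section{Matching lower bounds}\label{sec:lower}

Call a pair $(S_f,S_g)$ \emph{sufficient} if some adaptive randomized algorithm finds an $(\epsilon,\epsilon)$-stationary point of every instance in $\cP(\epsilon,\theta)$ with probability at least $\frac23$, using at most $S_f$ upper-level and $S_g$ lower-level calls. Its queries and its output may be arbitrary points. Let $S_g^*(S_f)$ be the least $S_g$ for which $(S_f,S_g)$ is sufficient.

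\begin{theorem}[Tight sample complexity]\label{thm:tight}
There are absolute constants $\epsilon_0,c,C>0$ such that the following statements hold for all $\epsilon\le\epsilon_0$ and $\theta\in[0,\infty]$, with absolute implied constants.
\begin{enumerate}[label=(\alph*)]
\item The least value of $S_f+S_g$ over sufficient pairs is $\Theta\big((1+\bar\theta^2)\epsilon^{-3}\big)$.
\item If $S_f\ge C\epsilon^{-3}$, then $S_g^*(S_f)=\Theta\big(\epsilon^{-5/2}+\bar\theta^2\epsilon^{-3}\big)$.
\item If $C\epsilon^{-5/2}\le S_f\le c\epsilon^{-3}$, then $S_g^*(S_f)=\Theta\big(\epsilon^{-13/3}S_f^{-1/3}+\bar\theta^2\epsilon^{-3}\big)$.
\end{enumerate}
The lower bounds remain true if we also require $\E\|\nabla\tilde f\|\le1$ and $\E\|\nabla\tilde g\|\le1$, as in~\cite{ahmadi}.
\end{theorem}

\begin{proof}[Proof sketch]
The hard instances are periodic in one coordinate $t$. Along a slope of length $a^{-2}$, the function $f$ decreases, while $g$ rises a little in each of $T$ windows. In window $i$ the gradients also have components along a hidden direction $U_i$, and these keep the point out of the bad region. Moving along $U_i$ avoids the $i$th rise. At the end of the slope, $g$ gives back what it has gained. This descent excludes stationarity unless half of the rises have been avoided, so an algorithm must learn $T/2$ hidden directions. There are three ways to stay out of the bad region inside a window: make $\|\nabla g\|$ exceed the threshold, use the allowance $\theta\|\nabla g\|^2$, or align the hidden components of $\nabla f$ and $\nabla g$. They give the term $\epsilon^{-5/2}$, the term $\bar\theta^2\epsilon^{-3}$ and the trade-off, respectively. The full proof is in Appendix~\ref{app:lower}.
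\end{proof}

\begin{remark}[Shape of the trade-off]
For $\theta=0$, changing $S_f$ by a constant factor near $\epsilon^{-3}$ moves $S_g^*$ from $\epsilon^{-10/3}$ to $\epsilon^{-5/2}$. Hence, in the pair $(\epsilon^{-3},\epsilon^{-5/2})$ of Theorem~\ref{thm:gsg}, the second exponent cannot be lowered at all, and lowering the first raises the second to at least $10/3$. For $\bar\theta\ge\epsilon^{-1/4}$ the trade-off disappears, since (b) and (c) both reduce to $\Theta(\bar\theta^2\epsilon^{-3})$.
\end{remark}

\section{Conclusion}

Under the rare-visit condition, gating lowers the sample complexities from $\cO(\epsilon^{-2/\delta})$ and $\cO(\epsilon^{-3/\delta})$ to $\cO(\epsilon^{-3})$ and $\cO(\epsilon^{-5/2})$. Together with its momentum variant, the method is optimal at every conflict level, in the sense of Theorem~\ref{thm:tight}. We have not addressed upper-level budgets below $\epsilon^{-5/2}$, or the best dependence on the normalized constants. Our lower bounds do not cover oracles that return function values or are mean-square smooth.

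\appendix
\section*{Technical Appendix}

\section{Auxiliary Lemmas}

Gradients grow at most linearly and the noise has bounded variance. By induction, all iterates and trackers have finite second moments, so the expectations below are finite. By \eqref{eq:par}, $\Phi$ is $(1+\Lambda)$-smooth, and
\begin{equation}\label{eq:eta}
\eta\Lambda=\tfrac1{16},\qquad(1+\Lambda)\eta\le\tfrac1{12}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
The counter is a random walk that moves up with some probability $p$. The gambler's ruin formula gives
\[
\pi=\Big(\sum_{j=0}^{J-1}\big(\tfrac{1-p}{p}\big)^j\Big)^{-1},
\]
with $\pi=0$ if $p=0$. By Chebyshev's inequality, $\|\hg g(x;m)-\nabla g(x)\|\ge a/4$ has probability at most $\frac14$. In case (a) we thus have $p\ge\frac34$, and the sum is at most $\frac32$. In case (b) we have $p\le\frac14$, and the sum is at least $3^{J-1}\ge a^{-2}$.

For (c), let $N$ be the number of rounds. If $p\le\frac25$, the counter has drift at most $-\frac15$, so $\E N\le5$. Now let $p>\frac25$. Since $2\log_3\frac32<\frac34$, the sum is at most $2(\frac32)^J\le5a^{-3/4}$, so $\pi\ge a^{3/4}/5$. Let $X$ denote the counter. In each round, $X^2$ gains at least $1$ in expectation if $p\ge\frac12$, and $(J-X)^2$ does so if $p\le\frac12$. Optional stopping gives $\E N\le J^2=\cO(a^{-1/4})=\cO(\pi/a)$. Each round costs $m=\cO(a^{-2})$ samples.
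\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The samples used in a step are drawn after its type is decided, so conditioning on the type does not bias them.

A regular direction has mean $d_k$ and variance at most $1/N_f+\lambda^2/N_g\le2a^2$. By smoothness and \eqref{eq:eta}, the expected change in $\Phi$ is at most
\[
-\eta\ip{\nabla\Phi(x_k)}{d_k}+\tfrac\eta{24}(\|d_k\|^2+2a^2).
\]
Together with \eqref{eq:id}, this gives \eqref{eq:reg}.

In a correction step, $f$ increases by at most $u_k+a/8$ in expectation, since it is $1$-Lipschitz. By smoothness, the expected change in $g$ is at most $-u_k^2+\frac12(u_k^2+a^2/64)$. So the expected change in $\Phi$ is at most $u_k+a/4-8u_k^2/a$. We have $u+a/2\le4u^2/a$ for $u>a/2$, and $u+a/2\le a$ otherwise. Hence
\begin{equation}\label{eq:slack}
\E_k[\Phi(x_{k+1})-\Phi(x_k)\mid\text{correction}]+\tfrac a4\le-4u_k^2/a+a\,\mathbf 1\{u_k\le a/2\},
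\end{equation}
which implies \eqref{eq:cor}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:main} and Theorem~\ref{thm:gsg}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\bar q_k=\E_kq_k$. The estimate used in $q_k$ has mean error at most $a$, and $\|\nabla f\|\le1$. Hence $\bar q_k\le\frac14(2a+\|\nabla f(x_k)\|)$, and
\begin{equation}\label{eq:q}
\tfrac14\max\{a,\|\nabla f(x_k)\|\}\le\bar q_k\le\tfrac12 .
\end{equation}

\textbf{Step 1: stationarity.} Let $\pi_k$ be the probability that $\textsc{Gate}(x_k)$ opens. A correction step has conditional probability $s_k=\bar q_k\pi_k\le\frac12$. Lemmas~\ref{lem:step} and~\ref{lem:gate}(b) give
\[
\E_k[V_{k+1}-V_k]\le-\tfrac\eta8\|d_k\|^2+Y_k-4s_ku_k^2/a+2\eta a^2+\tfrac12a^3,
\]
where $Y_k=\eta(\Lambda-\lambda)[-\ip{\nabla g(x_k)}{d_k}]_+$. Since $\lambda\ge0$,
\[
Y_k\le\tfrac1{16}\big(1-\tfrac\lambda\Lambda\big)u_k\|\nabla f(x_k)\| .
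\]

Suppose that $u_k>a$. By \eqref{eq:q} and Lemma~\ref{lem:gate}(a), $s_k\ge\frac16\max\{a,\|\nabla f(x_k)\|\}$. It follows that $Y_k\le s_ku_k^2/a$ and $\frac\eta8u_k^2\le s_ku_k^2/a$.

Suppose that $u_k\le a$. Then $Y_k=0$ unless $x_k\in\cR(a^2,\lambda)$, in which case $Y_k\le a(1-\lambda/\Lambda)$. Also $\frac\eta8u_k^2\le\frac\eta8a^2$.

In both cases,
\[
\tfrac\eta8(\|d_k\|^2+u_k^2)+\frac{2s_ku_k^2}a\le\E_k[V_k-V_{k+1}]+a^3+a\big(1-\tfrac\lambda\Lambda\big)\mathbf 1\{x_k\in\cR(a^2,\lambda)\}.
\]
Take expectations and sum over $k$. Since $V_K\ge0$ and $\E V_0\le17/a$, the right sides add up to at most $17aK\cE$. Lemma~\ref{lem:gate}(b) also gives $s_k\le a^2+4s_ku_k^2/a^2$. We conclude that
\begin{equation}\label{eq:sums}
\sum_{k<K}\E[\|d_k\|^2+u_k^2]=\cO(K\cE),\qquad\sum_{k<K}\E s_k=\cO(K\cE).
\end{equation}
The first estimate is the stationarity bound.

\textbf{Step 2: samples.} There are at most $2KN_f$ upper-level calls. By Lemma~\ref{lem:gate}(c) and \eqref{eq:sums}, the expected number of lower-level calls is at most
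\begin{equation}\label{eq:count}
KN_g+\cO\Big(a^{-2}\sum_{k<K}\E\bar q_k+K\cE a^{-3}\Big).
\end{equation}
If $\lambda\ge1$, then $a^{-2}\sum_k\E\bar q_k\le K\lambda^2a^{-2}$. If $\lambda\le1$, then $\bar q_k\le a+\|d_k\|+u_k$. In that case \eqref{eq:sums}, the Cauchy--Schwarz inequality and $\cE\ge a^2$ give $\sum_k\E\bar q_k=\cO(K\sqrt\cE)=\cO(K\cE/a)$. Finally, $KN_g\le K\lambda^2a^{-2}+K\cE a^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gsg}]
Either $\lambda=\theta$ or $\lambda=\Lambda$, so $(1-\lambda/\Lambda)\rho_K(a^2,\lambda)\le\rho_K(K^{-1/2},\theta)$. Thus $\cE=\cO(K^{-1/2}+K^{-\varsigma})$. If $\varsigma\ge\frac12$, then $\cE=\cO(a^2)$, and Proposition~\ref{prop:main} gives the sample counts $\cO(a^{-6})$ and $\cO(\lambda^2a^{-6}+a^{-5})$. Take $K$ to be a large constant times $\epsilon^{-2}$. Then $a\asymp\sqrt\epsilon$ and $\lambda=\cO(\bar\theta)$.
\end{proof}

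\paragraph{Unknown conflict level.}
Consider an instance in $\cP(\epsilon,\theta)$. Choose $K=\Theta(\epsilon^{-2})$, $K\ge\epsilon^{-2}$, so that the expected residual in Proposition~\ref{prop:main} is at most $\epsilon/100$ whenever $\lambda\ge\min\{\theta,\Lambda\}$. If also $\lambda\ge1$, the expected cost is at most $C_1\lambda^2\epsilon^{-3}$ for an absolute constant $C_1$.

Run GSG with $\lambda=1,2,4,\dots$, ending with $\lambda=\Lambda$, and abort each run after $10C_1\lambda^2\epsilon^{-3}$ calls. At each output, estimate $\nabla g$ and $d$ from $\lceil\lambda^2\epsilon^{-2}\rceil$ samples per oracle. Stop if both estimates have norm at most $\frac34\sqrt\epsilon$.

By Chebyshev's inequality, all estimates are accurate to $\frac14\sqrt\epsilon$ except with probability $\cO(\epsilon\log\frac1\epsilon)$. In that case any accepted point is $(\epsilon,\epsilon)$-stationary. By Markov's inequality, with probability at least $0.86$ the first run with $\lambda\ge\min\{\theta,\Lambda\}$ finishes and has both true norms at most $\frac12\sqrt\epsilon$. The costs grow geometrically. For small $\epsilon$, the procedure therefore succeeds within $\cO((1+\bar\theta^2)\epsilon^{-3})$ calls with probability at least $\frac23$.

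\section{Proofs for Momentum GSG}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
After a correction step, the expectation of $\frac w2\|e_{k+1}\|^2$ is at most $w/(4N_f)\le a/4$. So \eqref{eq:cor} follows from \eqref{eq:slack}.

Now condition on the history and on a regular step, and drop the index $k$. Put
\[
z=e+\mu\hat g,\qquad p=v'+\lambda\hat g=d+z+\lambda(\hat g-\nabla g),\qquad Z=\E\|z\|^2,\qquad P=\E\|p\|^2 .
\]
Then $\E z=e+\mu\nabla g$, $\E p=d+\E z$ and $P\le3(\|d\|^2+Z+a^2)$.

We have $\nabla\Phi=d+(\Lambda-\lambda)\nabla g$, $\eta(\Lambda-\lambda)=w\mu$ and $|\ip d{\E z}|\le\frac12(\|d\|^2+Z)$. Smoothness and \eqref{eq:eta} therefore give
\begin{equation}\label{eq:m1}
\E\Phi(x_{k+1})-\Phi(x_k)\le-\tfrac\eta2\|d\|^2+\tfrac\eta2Z-\eta(\Lambda-\lambda)\ip{\nabla g}d-w\mu\ip{\nabla g}e-w\mu^2u^2+\tfrac\eta{24}P .
\end{equation}
Next, $w\mu^2\le1/(256w)$ and $N_g\ge w^{-1}a^{-3}$, so $w\mu^2/N_g\le\eta a^2$. Expanding $Z$ gives
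\begin{equation}\label{eq:m2}
\tfrac w2(Z-\|e\|^2)\le w\mu\ip{\nabla g}e+\tfrac12w\mu^2u^2+\tfrac12\eta a^2 .
\end{equation}
Finally,
\[
e_{k+1}=(1-\beta)\big(z+\nabla f(x_k)-\nabla f(x_{k+1})\big)+\beta\xi,
\]
where, given $\hat g$, the error $\xi$ has mean zero and variance at most $1/N_f$. Note that $0<\beta<1$. We use $\|A+B\|^2\le\frac{\|A\|^2}{1-\beta}+\frac{\|B\|^2}\beta$ and $\|\nabla f(x_k)-\nabla f(x_{k+1})\|\le\eta\|p\|$ to get
\begin{equation}\label{eq:m3}
\tfrac w2(\E\|e_{k+1}\|^2-Z)\le-\frac{w\beta}2Z+\frac{w\eta^2}{2\beta}P+\frac{w\beta^2}{2N_f}\le-6\eta Z+\tfrac\eta{24}P+\tfrac12\eta a^2 .
\end{equation}
Here we used $w\ge1$ and $w\beta^2/(2N_f)\le72\eta^2a$.

Add \eqref{eq:m1}--\eqref{eq:m3}. The terms in $\ip{\nabla g}e$ cancel, and $\frac\eta{12}P\le\frac\eta4(\|d\|^2+Z+a^2)$. The resulting coefficients of $Z$ and $u^2$ are nonpositive, and \eqref{eq:reg} follows.
\end{proof}

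\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Take $K\ge\max\{16,\epsilon^{-2}\}$, so that $w\le1/a$. Step~1 in the proof of Proposition~\ref{prop:main} uses only Lemma~\ref{lem:gate}, inequalities \eqref{eq:reg}, \eqref{eq:cor} and \eqref{eq:q}, and the bounds $V_K\ge0$ and $\E V_0\le17/a$. These hold here by Lemma~\ref{lem:mom}, because $q_k=\frac12$ and $\E V_0\le1+16/a+a/4$. So \eqref{eq:sums} and \eqref{eq:count} hold, and $\cE=\cO(a^2)$ as in Theorem~\ref{thm:gsg}.

The upper-level count is at most $2(K+1)N_f=\cO(w^3a^{-5})$. By \eqref{eq:count}, the expected lower-level count is $\cO(\lambda^2a^{-6}+w^{-1}a^{-7}+a^{-6})$, and $a^{-6}\le w^{-1}a^{-7}$. Taking $K$ to be a large constant times $\epsilon^{-2}$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:lower}

In this appendix $a\in(0,\frac19]$ is the scale of the hard instance. We first build instances whose constants are bounded by an absolute number $M_0$, and normalize them at the end.

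\subsection{A single window}

Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'\le2$. For $s,y\in\R$, define
\begin{gather*}
\chi(s)=\phi(3s)-\phi(3s-2),\qquad A(s)=-4\phi(3s)+9\phi(3s-1)-4\phi(3s-2),\\
\kappa(y)=y\big(1-\phi(|y|-1)\big),\qquad\omega(y)=1-\phi\big(\tfrac{|y|-2}{10}\big),\qquad\zeta(y)=\int_0^y\big(1-\phi(|v|-12)\big)\,dv,\\
\psi(s,y)=2\zeta(y)-2(1-\chi(s))\kappa(y)+A(s)\omega(y),\qquad\gamma(s,y)=2\chi(s)\kappa(y)+A(s).
\end{gather*}
These functions and their first two derivatives are bounded by absolute constants. The purpose of $\psi$ is that $\psi(s,0)$ rises from $0$ to $1$, while $\psi$ increases in $s$ only where it is steep in $y$.

\begin{lemma}\label{lem:window}
\begin{enumerate}[label=(\alph*),nosep]
\item For $s\le0$, $\psi(s,y)=\psi(0,y)$. For $s\ge1$, $\psi(s,y)=\psi(0,y)+\omega(y)$.
\item For $|y|\le1$, $\psi=\gamma$ and $\omega=1$. For $s\notin(0,1)$, $\nabla\gamma=0$.
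\item $\partial_y\psi\ge0$ and $\partial_s\psi\le54$ everywhere.
\item If $\partial_s\psi(s,y)>0$, then $\chi(s)=1$, $|y|\le12$ and $\partial_y\psi(s,y)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definitions.

We have $\partial_y\psi=2\zeta'-2(1-\chi)\kappa'+A\omega'$, with $\kappa'\le1$, $0\le\chi\le1$, $|A|\le5$ and $|\omega'|\le\frac15$. For $|y|\le2$ we have $\zeta'=1$ and $\omega'=0$, so $\partial_y\psi\ge2\chi$. For $2\le|y|\le12$, $\partial_y\psi=2+A\omega'\ge1$. For $|y|\ge12$, $\partial_y\psi=2\zeta'\ge0$.

On the three thirds of $[0,1]$, the derivative $\partial_s\psi$ equals, in order,
\[
3\phi'(3s)(2\kappa-4\omega),\qquad27\phi'(3s-1)\,\omega,\qquad3\phi'(3s-2)(-2\kappa-4\omega).
\]
The first and last are nonpositive, because $|\kappa|\le2\omega$. The middle one is at most $54$ and vanishes for $|y|\ge12$. Since $\chi=1$ on the middle third, (c) and (d) follow.
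\end{proof}

\subsection{The hard instance}

Let $\theta<\infty$. Take positive integers $T,Q$ and reals $r>0$, $b\ge0$. Put
\[
W=a^{-2},\qquad h=8/T,\qquad\ell=W/(TQ),\qquad\sigma=h/r .
\]
We call these parameters \emph{admissible} if
\begin{gather}
h\le r^2,\qquad54r\le\ell\le1,\qquad78b\le\min\{a,\ell\},\label{eq:A1}\\
\text{and either}\quad\sigma\ge2a\quad\text{or}\quad b\sigma+\theta\sigma^2\ge270\,ah/\ell .\label{eq:A2}
\end{gather}
Split $[0,W)$ into $T$ consecutive blocks, each made of $Q$ half-open slots of length $\ell$. In block $i$, select one slot $[t_i,t_i+\ell)$ and call it \emph{window} $i$. Write $s_i=(t-t_i)/\ell$.

Let $\bar t=W+3+1/a$. Define $f_0$ and $g_0$ on $[-2,\bar t\,]$ by $f_0(-2)=g_0(-2)=0$ and
\begin{align*}
f_0'(t)&=-4a\big[\phi(t+2)-\phi(t-W-1)\big]+4a^2(W+3)\,\phi'\big(a(t-W-3)\big),\\
g_0'(t)&=-2a+(2a-a^2)\big[\phi(t+1)-\phi(t-W)\big].
\end{align*}
Integration gives $f_0(\bar t)=0$ and $H:=-g_0(\bar t)=3+8a+a^2\le4$. For $y\in\R^T$, set
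\begin{align*}
F(t,y)&=f_0(t)+\sum_iF_i(t,y),\qquad F_i(t,y)=b\ell\,\chi(s_i)\,\zeta(y_i/\ell),\\
G(t,y)&=g_0(t)+h\sum_i\psi(s_i,y_i/r)+\phi(t-W-2)\Big(H-h\sum_i\omega(y_i/r)\Big).
\end{align*}
By Lemma~\ref{lem:window}(a), the values and all derivatives of $F$ and $G$ agree at $t=-2$ and $t=\bar t$. We extend both functions periodically in $t$, and from now on read $t$ modulo the period.

The partial derivatives in $y_i$ vanish for $|y_i|\ge13$. Hence there is a finite $B$ that bounds $|\ip y{\nabla_yF}|$ and $|\ip y{\nabla_yG}|$ for all choices of windows. Put
\[
R=\frac{(2+2\theta)(B+12)}{a^3},\qquad\varrho(v)=\int_0^v\big(1-\phi(v'/R-2)\big)\,dv',\qquad\Pi(z)=\varrho(\|z\|)\frac z{\|z\|},
\]
with $\Pi(0)=0$. Then $\Pi(z)=z$ for $\|z\|\le2R$, and $\|\Pi\|\le3R$. The first two derivatives of $\Pi$ are bounded by absolute constants in every dimension.

Let $U\in\R^{n\times T}$ have orthonormal columns $U_i$. For $x=(t,z)\in\R\times\R^n$, write $y=U^\top\Pi(z)$. The instance is
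\begin{equation}\label{eq:lift}
f(x)=F(t,y),\qquad g(x)=G(t,y)+\int_0^{\|z\|}\phi(v-R)\,dv,\qquad x_0=(W+2,0).
\end{equation}
To define the oracles, let $G_i(t,y)=h\gamma(s_i,y_i/r)$. The sample functions $\tilde f$ and $\tilde g$ are given by \eqref{eq:lift} with $F$ and $G$ replaced by
\[
\tilde F=F+\Big(\frac{\xi_f}{b^2}-1\Big)\sum_iF_i,\qquad\tilde G=G+\Big(\frac{\xi_g}{\sigma^2}-1\Big)\sum_iG_i .
\]
Here $\xi_f$ and $\xi_g$ are Bernoulli variables with means $b^2$ and $\sigma^2$; note that $\sigma\le r\le1$. If $b=0$, we set $\xi_f=0$ and $\tilde F=F$. The sum $\sum_iG_i$ is continued smoothly to all $t$ by adding $8$ per period, so its gradient is periodic.

\begin{lemma}[Regularity]\label{lem:regular}
For admissible parameters, the oracles are unbiased. The constants in Assumptions~\ref{as:smooth} and~\ref{as:oracle}, as well as $\E\|\nabla\tilde f\|$ and $\E\|\nabla\tilde g\|$, are at most an absolute constant $M_0\ge1$.
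\end{lemma}

\begin{proof}
The first two derivatives of $f_0$ and $g_0$ are $\cO(1)$, and at most one window contains a given $t$. Since $b\le\ell\le1$, the gradient and Hessian of $F$ are $\cO(1)$.

For $G$, we have $hT=8$, $h/\ell\le\sigma\le1$ and $\sigma\sqrt T=\sqrt{8h}/r\le\sqrt8$. Hence $|G|$ and $\|\nabla G\|$ are $\cO(1)$. The block $\nabla^2_{yy}G$ is diagonal with entries $\cO(h/r^2)$. The mixed block has norm $\cO(h/(r\ell)+\sigma\sqrt T)$, and $\partial_t^2G=\cO(1+h/\ell^2)$. All of these are $\cO(1)$ by \eqref{eq:A1}. The chain rule carries the derivative bounds over to \eqref{eq:lift}.

The function $f_0$ is minimal at $t=W+2$, and $|\sum_iF_i|\le13$. The function $G$ is bounded, and the radial term of $g$ is nonnegative. So both initial gaps are $\cO(1)$.

The gradients $\nabla F_i$ and $\nabla G_i$ vanish outside window $i$, and have norms $\cO(b)$ and $\cO(\sigma)$. For a Bernoulli variable $\xi$ with mean $p$, the factor $\xi/p-1$ has mean zero and variance at most $1/p$. Both oracles are therefore unbiased with variance $\cO(1)$. Bounded gradients and variances give the bounds on the expected norms.
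\end{proof}

\begin{lemma}[Geometry]\label{lem:geometry}
For admissible parameters, $\cR(a^2,\theta)=\emptyset$. Moreover, if $|y_i|\le r$ for at least $T/2$ indices $i$, then $x$ is not $(a^2,a^2)$-stationary.
\end{lemma}

\begin{proof}
If $\|z\|>R+1$, the radial derivative of $g$ is
\[
1+\frac{\varrho'(\|z\|)}{\varrho(\|z\|)}\ip y{\nabla_yG}\ge1-\frac BR>a .
\]
Such a point is neither bad nor stationary. So let $\|z\|\le R+1$, where $\Pi(z)=z$. Then $\nabla f$ and $\nabla g$ are the images of $\nabla F$ and $\nabla G$ under the isometry $(t,y)\mapsto(t,Uy)$, except that $\nabla g$ has the extra term $\phi(\|z\|-R)z/\|z\|$. Applying $U^\top$ to this term gives $\alpha y$ with $0\le\alpha\le1/R$. By the choice of $R$,
\begin{equation}\label{eq:pert}
\|\nabla g\|^2\ge\|\nabla G\|^2-a^3,\qquad\ip{\nabla f}{\nabla g}+\theta\|\nabla g\|^2\ge\ip{\nabla F}{\nabla G}+\theta\|\nabla G\|^2-a^3 .
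\end{equation}

\textbf{Case 1: $t\in[W+2,W+3]$.} Here $\nabla f=0$, so $x$ is not bad. If $|y_i|\le r$ for at least $T/2$ indices, then $h\sum_i\omega(y_i/r)\ge4\ge H$. Hence $\partial_tg\le-2a$, and $x$ is not stationary.

\textbf{Case 2: $t\notin[-1,W+1]\cup[W+2,W+3]$.} Here $\partial_tg=-2a$, so $x$ is neither bad nor stationary.

In the remaining cases $t\in[-1,W+1]$, so $f_0'=-4a$ and $g_0'\le-a^2$. Since $|\chi'|\le6$, $|\zeta|\le13$ and $78b\le a$, we have $-5a\le\partial_tF\le-3a$. Also $\partial_{y_j}F\ge0$ and $\partial_{y_j}G\ge0$ for all $j$.

\textbf{Case 3: $\partial_s\psi(s_i,y_i/r)\le0$ for all $i$.} Then $\partial_tG\le-a^2$, so $\ip{\nabla F}{\nabla G}\ge3a^3$. By \eqref{eq:pert}, $x$ is not bad. For every $\lambda\ge0$ we have $\partial_t(f+\lambda g)\le-3a$, so $x$ is not stationary.

\textbf{Case 4: $\partial_s\psi(s_i,y_i/r)>0$ for some $i$.} This index is unique. By Lemma~\ref{lem:window},
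\[
|y_i|\le12r,\qquad\partial_{y_i}F=b,\qquad\partial_{y_i}G\ge\sigma,\qquad0<\partial_tG-g_0'\le54h/\ell .
\]
Therefore $\|\nabla G\|\ge\sigma$, and
\[
\ip{\nabla F}{\nabla G}+\theta\|\nabla G\|^2\ge3a^3-270\,ah/\ell+b\sigma+\theta\sigma^2 .
\]
By \eqref{eq:pert}, either alternative in \eqref{eq:A2} shows that $x$ is not bad. Now let $e=(-1,U_i)$, which has norm $\sqrt2$. Since $54r\le\ell$,
\[
\ip e{\nabla f}\ge3a,\qquad\ip e{\nabla g}\ge a^2-54h/\ell+\sigma-12/R\ge0 .
\]
Thus $\|\nabla f+\lambda\nabla g\|\ge3a/\sqrt2>a$ for all $\lambda\ge0$, and $x$ is not stationary.
\end{proof}

\subsection{The cost of learning the hidden directions}

\begin{lemma}\label{lem:info}
Fix admissible parameters and finite budgets with $b^2S_f+\sigma^2S_g\le TQ/32$. For every algorithm with these budgets, there is an instance \eqref{eq:lift} on which it outputs an $(a^2,a^2)$-stationary point with probability less than $\frac13$.
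\end{lemma}

\begin{proof}
Draw $U$ uniformly at random, and draw the windows independently and uniformly within their blocks. Call an oracle call a \emph{hit} if its Bernoulli variable equals $1$.

\textbf{Step 1: a simulated oracle.} We maintain a set $I$ of revealed indices, initially empty. When a call is a hit and its $t$ lies in window $i$, we first add $i$ to $I$. We then answer the call as follows. In the formulas for $\tilde F$ and $\tilde G$, for each $i\notin I$, we delete the terms $F_i$, $G_i$ and $h\psi(s_i,y_i/r)$, and replace $\omega(y_i/r)$ by $1$. We return the gradient of the resulting function \eqref{eq:lift}. This answer depends on the instance only through the windows and columns with index in $I$.

The simulated answer equals the true one whenever $|y_i|\le r$ for all $i\notin I$. Indeed, by Lemma~\ref{lem:window}(b), replacing $\omega$ then has no effect, and the deleted terms of index $i$ have total gradient $(\xi_f/b^2)\nabla F_i$ or $(\xi_g/\sigma^2)\nabla G_i$. This is zero, because either the call is not a hit or $t$ is outside window $i$.

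\textbf{Step 2: the simulation is accurate.} Run the algorithm against the simulated oracle. Condition on its random seed, the Bernoulli variables, the windows, and the columns revealed so far. These determine the current query and which index, if any, is revealed next. By induction on the calls, the unrevealed columns form a uniformly random orthonormal family in the orthogonal complement of the revealed ones. So at each query, and at the output, every $i\notin I$ satisfies $\E y_i^2\le9R^2/(n-T)$.

By Markov's inequality and a union bound, the probability that $|y_i|>r$ for some such point and some unrevealed $i$ is at most
\[
\frac{9R^2T(S_f+S_g+1)}{r^2(n-T)} .
\]
We take $n$ so large that this is at most $\frac1{20}$. Outside this event, the true and simulated runs coincide, and the output has $|y_i|\le r$ for all $i\notin I$.

\textbf{Step 3: few indices are revealed.} Let $N$ be the number of hits in the simulated run. Then $\E N\le b^2S_f+\sigma^2S_g$. Given $U$ and the past, the window of an unrevealed block is uniform over the slots of that block that have received no hit. Hence a hit in an unrevealed block with fewer than $Q/2$ earlier hits reveals it with probability at most $2/Q$. Every other revelation occurs in a block with at least $Q/2$ hits, and there are at most $2N/Q$ such blocks. Therefore $\E|I|\le4\E N/Q\le T/8$, and $\mathbb P(|I|>T/2)\le\frac14$.

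By Lemma~\ref{lem:geometry}, the success probability on the random instance is at most $\frac1{20}+\frac14<\frac13$. The same bound holds for some fixed instance.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\textbf{Lower bounds.} Let $a=M_0\sqrt\epsilon$, and take $\epsilon_0$ small. Divide the instance \eqref{eq:lift} and its sample functions by $M_0$. By Lemmas~\ref{lem:regular} and~\ref{lem:geometry}, the result lies in $\cP(\epsilon,\theta)$. Its $(\epsilon,\epsilon)$-stationary points are the $(a^2,a^2)$-stationary points of \eqref{eq:lift}. By Lemma~\ref{lem:info}, every sufficient pair satisfies
\begin{equation}\label{eq:master}
b^2S_f+\sigma^2S_g>TQ/32
\end{equation}
for all parameters that are admissible for some finite conflict level $\theta'\le\theta$. We make three choices.

\emph{(i) Hidden windows, with $\theta'=0$.} Let
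\[
b=0,\qquad T=\lfloor2a^{-2}\rfloor,\qquad r=\sqrt h,\qquad Q=\lfloor W/(54rT)\rfloor .
\]
Then $\sigma=r\ge2a$, $\sigma\asymp a$, $Q\asymp1/a$ and $54r\le\ell\le108r\le1$. The parameters are admissible, and \eqref{eq:master} gives $S_g=\Omega(a^{-5})$.

\emph{(ii) Permitted conflict.} Suppose that $\theta\ge\sqrt a$, and let $\theta'=\min\{\theta,1/a\}\asymp\bar\theta$. Let
\[
b=0,\qquad Q=1,\qquad T=\Big\lfloor\frac{\theta'a^{-3}}{8\cdot54^2}\Big\rfloor,\qquad r=\sqrt h .
\]
The condition $54r\le\ell$ reads $8\cdot54^2\,T\le a^{-4}$, which holds. Also $\ell=\cO(\sqrt a)$, so $\ell\le1$. Since $\sigma^2=h$, the second alternative in \eqref{eq:A2} reads $\theta'\ge270a^3T$, which holds too. Now \eqref{eq:master} gives $S_g>T^2/256=\Omega(\bar\theta^2a^{-6})$.

If $\theta<\sqrt a$, then $\bar\theta^2a^{-6}\le a^{-5}$. So (i) and (ii) show that every sufficient pair satisfies
\begin{equation}\label{eq:lb1}
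S_g=\Omega(\epsilon^{-5/2}+\bar\theta^2\epsilon^{-3}).
\end{equation}

\emph{(iii) Hidden alignment, with $\theta'=0$.} For $w\ge1$, let
\[
Q=1,\qquad T=\lceil wa^{-3}\rceil,\qquad b=\frac\ell{78},\qquad r=\frac{b\ell}{270a}.
\]
Then $a/(2w)\le\ell\le a/w$, so $78b\le\min\{a,\ell\}$ and $54r\le\ell\le1$. Also $b\sigma=270ah/\ell$, which gives \eqref{eq:A2}. Since $h=8a^2\ell$, we have $h/r^2\asymp a^4/\ell^3\asymp aw^3$. The parameters are thus admissible for $1\le w\le c_0a^{-1/3}$, where $c_0>0$ is absolute. We have $b\asymp a/w$ and $\sigma\asymp wa^2$. By \eqref{eq:master}, there is an absolute $c_1>0$ such that, for each such $w$,
\begin{equation}\label{eq:lb2}
S_f>c_1w^3\epsilon^{-5/2}\qquad\text{or}\qquad S_g>c_1w^{-1}\epsilon^{-7/2}.
\end{equation}

Taking $w=c_0a^{-1/3}$ gives $S_f+S_g=\Omega(\epsilon^{-3})$. With \eqref{eq:lb1}, this proves the lower bounds in (a) and (b). For (c), take $w=(S_f\epsilon^{5/2}/c_1)^{1/3}$. This value is in the allowed range if $C\ge c_1$ and $c$ is small enough. The first alternative in \eqref{eq:lb2} then fails, so $S_g=\Omega(\epsilon^{-13/3}S_f^{-1/3})$. Together with \eqref{eq:lb1}, this is the lower bound in (c).

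\textbf{Upper bounds.} On $\cP(\epsilon,\theta)$ we have $\rho_K(K^{-1/2},\theta)=0$ for $K\ge\epsilon^{-2}$, so Theorems~\ref{thm:gsg} and~\ref{thm:mom} hold with absolute constants. Apply them with target $\epsilon/6$. Abort the run if its lower-level count would exceed six times the bound on its expectation. By two applications of Markov's inequality, the run finishes and outputs an $(\epsilon,\epsilon)$-stationary point with probability at least $\frac23$. For $C$ large enough, Theorem~\ref{thm:gsg} gives (a) and (b), and Theorem~\ref{thm:mom} with $w=(S_f\epsilon^{5/2}/C)^{1/3}$ gives (c).
\end{proof}

\end{document}
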